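# AN EXPONENTIAL GAP BETWEEN MONOTONE LINEAR VARIATIONAL INEQUALITIES AND LINEAR EXTENDED FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct polyhedral convex functions $f_n$ of $O(n^2)$ variables, with values of order at most $n^2$ on their domains, whose subdifferentials are described exactly by monotone linear variational inequalities of size polynomial in $n$. Every description by linear, convex quadratic or second-order cone constraints of the epigraph of a function within $1$ of $f_n$ on its domain has size $2^{\Omega(n)}$. Auxiliary variables are allowed in both kinds of description, and the lower bound is unconditional. Applications to gap functions and normal cones are given.

## 1. Introduction

This paper concerns the operators $T$ from $\mathbb R^N$ into itself that can be written in the form

$$w\in T(x)\iff (w,0)\in M(x,z)+q+\partial\psi_C(x,z)\ \text{ for some } z. \tag{1.1}$$

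Here $z$ is a vector of auxiliary variables, $M$ is a positive semidefinite matrix which need not be symmetric, $C$ is a polyhedral convex set, and $\psi_C$ is its indicator function.

These operators connect the two halves of Robinson's report [16]. His implicit-function theorem for $0\in F(x)+T(x)$ takes its most useful form when $T$ is maximal monotone and polyhedral, that is, when its graph is a finite union of polyhedral convex sets (see [13] for recent work on this class). His Newton method applies to variational inequalities in which some variables enter linearly. A description (1.1) converts the first kind of problem into the second, and its size determines the size of the Newton subproblems.

The main example in [16] is $T=\partial f$, with $f$ polyhedral convex. The customary way to obtain (1.1) for a subdifferential is to express $f$ as an optimal value,

$$f(x)=\min_z\{\tfrac12\langle (x,z),M(x,z)\rangle+\langle q,(x,z)\rangle \mid (x,z)\in C\}, \tag{1.2}$$

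and to write down the optimality conditions. The matrix is then symmetric. When it is zero, (1.2) is an extended formulation of the epigraph of $f$. Work begun by Yannakakis [20] has shown that extended formulations may need exponentially many inequalities [8], [18], even when errors are allowed [3], [4].

Variational inequalities also admit nonsymmetric matrices. We ask whether this freedom can give a much smaller model of a convex function. There are reasons to expect that it cannot. A linear monotone operator which is a gradient has a symmetric matrix. For the normal cone operator of a polyhedron, we shall see that asymmetry saves at most a factor of two. Nevertheless, we shall prove that for subdifferentials the saving can be exponential.

The idea is that an extended formulation must certify the subgradient inequality

$$f(x')-f(x)-\langle w,x'-x\rangle\ge0,\qquad w\in\partial f(x),$$

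whereas (1.1) need only certify the sum of this inequality and its reverse. After a logarithmic change of scale, the subgradient inequality can express that a function of many variables is nondecreasing, which may be hard to certify. The sum requires only that the partial derivatives at the two points be positive and not too small.

Section 2 states the separation theorem and proves a general result on changes of scale. Section 3 constructs the functions and proves the lower bound. Section 4 gives applications and discusses related work.

## 2. Main results

We need a measure of size for each kind of description.

**DEFINITION 1:** A *formulation* of $T$ is a triple $(M,q,C)$ satisfying (1.1). Its *size* is the number of inequalities used, together with linear equations, to define $C$. It is *skew* if $M^T=-M$ and *symmetric* if $M^T=M$.

**DEFINITION 2:** Let $\mathbb S^2_+$ be the cone of symmetric positive semidefinite $2\times2$ matrices, that is, the three-dimensional second-order cone. The *conic size* of a convex set is the least $r$ such that the set is a linear image of an affine section of $(\mathbb S^2_+)^r\times\mathbb R^k$ for some $k$. The conic size of a convex function is that of its epigraph.

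Arbitrary real coefficients are permitted in Definition 2. An extended formulation with $m$ inequalities gives conic size at most $m$. A system of second-order cone constraints of total dimension $m$ gives conic size $O(m)$ [2].

A proper function (1.2) with $m$ inequalities has conic size $O(N+m)$. Indeed, after using the equations and minimizing over the directions in $z$ along which $C$ is invariant, at most $m$ auxiliary variables remain. The objective is then an affine function plus at most $N+m$ squares.

**THEOREM 1:** *There is a constant $\kappa>0$ with the following property. For each sufficiently large $n$ there is a polyhedral convex function $f_n$ of $N=3n+n(n+1)/2$ variables, whose domain is a polytope $\Omega$ on which $|f_n|=O(n^2)$, such that:*

*1) $\partial f_n$ has a skew formulation with rational data, which can be written down in time polynomial in $n$;*

*2) every convex function $\varphi$ with $|\varphi-f_n|\le1$ on $\Omega$ has conic size at least $2^{\kappa n}$.*

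The first assertion comes from a general construction. For an integer $L\ge2$, let $\sigma$ be the function on $[2^{-L},1/2]$ which satisfies $\sigma(2^{-j})=j/L$ for $1\le j\le L$ and is affine between these points. It is convex and decreasing. We apply it to vectors componentwise.

**THEOREM 2:** *Let $Y$ be a polytope with nonempty interior, and let $g(s,y)$ be a function on $[0,1]^d\times Y$ which is nondecreasing in each $s_i$. Let $A>0$. Suppose that $H$ is a polyhedral convex function with domain $[0,1]^d\times Y$, that its epigraph has an extended formulation with $r$ inequalities, and that on this domain*

$$\big|H(s,y)-g(s,y)-A\|s\|^2\big|\le A/L^2. \tag{2.1}$$

*Then there is a polyhedral convex function $f$ with domain $\Omega:=[2^{-L},1/2]^d\times Y$ such that*

$$|f(x,y)-g(\sigma(x),y)|\le 10dA/L\quad\text{on }\Omega, \tag{2.2}$$

*and $\partial f$ has a skew formulation of size at most $r+4dL$. For rational data, this formulation can be computed in time polynomial in $L$ and in the length of the data.*

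The theorem uses the fact that $g$ is nondecreasing, but it requires no certificate of that fact. We precede its proof with two lemmas.

**LEMMA 1:** *An operator $T$ having a formulation is monotone and has a closed graph. If two points of its graph satisfy $\langle x-x',w-w'\rangle=0$, then the segment joining them lies in the graph. In particular, each set $T(x)$ is convex.*

**PROOF:** The graph of $\partial\psi_C$ is a finite union of polyhedral convex sets [16, Lemma 4]. Hence so is that of $T$, which is therefore closed. Let $\zeta=(x,z)$ and $\zeta'=(x',z')$ satisfy (1.1) with normal vectors $\nu$ and $\nu'$. Then

$$\langle x-x',w-w'\rangle=\langle\zeta-\zeta',M(\zeta-\zeta')\rangle+\langle\nu,\zeta-\zeta'\rangle+\langle\nu',\zeta'-\zeta\rangle,$$

and all three terms are nonnegative. If they vanish, then $\nu$ and $\nu'$ are both normal to $C$ at every point of $[\zeta,\zeta']$. Convex combinations of the two solutions then satisfy (1.1). This proves the lemma.

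The next lemma is a variant, for formulations, of Brehm's piecewise isometric extension theorem [5].

**LEMMA 2:** *A finite monotone set $\{(x_k,w_k)\mid 1\le k\le m\}$ is contained in the graph of an operator having a skew formulation of size $m$. The projection of $C$ on the $x$-space is the convex hull of the $x_k$.*

**PROOF:** Let $X$ and $W$ have columns $x_k$ and $w_k$, and let $\Delta$ be the unit simplex in $\mathbb R^m$. Put $K:=\frac12(X^TW-W^TX)$ and $p_k:=\frac12\langle x_k,w_k\rangle$. Take

$$C:=\{(x,z)\mid x=Xz,\ z\in\Delta\},\qquad M(x,z):=(0,Kz),\qquad q:=(0,p).$$

The inclusion in (1.1) says that $x=Xz$ and $X^Tw-Kz-p\in\partial\psi_\Delta(z)$. Let $z$ be the $j$th unit vector and let $w=w_j$. The $k$th component of $X^Tw-Kz-p$ is then

$$p_j-\tfrac12\langle x_k-x_j,w_k-w_j\rangle .$$

This is greatest for $k=j$, so the inclusion holds, as required.

**PROOF OF THEOREM 2:** Let $Q$ be the piecewise affine interpolant of $t\mapsto t^2$ at the multiples of $1/L$. For $(x,y)\in\Omega$ put $s:=\sigma(x)$ and

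$$f(x,y):=H(s,y)-A\sum_iQ(s_i)+\frac{8A}{L}\sum_is_i .$$

Then $f$ is continuous and piecewise affine on $\Omega$. Since $0\le Q(t)-t^2\le1/(4L^2)$, (2.2) follows from (2.1).

We first construct a monotone operator on $\mathbb R^2$ which performs the change of scale in one coordinate. For $1\le j<L$ let $I_j:=[2^{-j-1},2^{-j}]$. The slope of $\sigma$ on $I_j$ is $\sigma_j:=-2^{j+1}/L$, and the slope of $Q$ on $\sigma(I_j)=[j/L,(j+1)/L]$ is $Q_j:=(2j+1)/L$. Fix $\Gamma\ge8A/L$ exceeding all partial derivatives of $H$ by at least $8A/L$. Let $G_j$ be the set of pairs $((x,s),(w,-\gamma))\in\mathbb R^2\times\mathbb R^2$ given by

$$x\in I_j,\quad s=\sigma(x),\quad w=c\,\sigma_j,\quad \gamma=c+AQ_j-\frac{8A}L,\quad \frac{4A}L\le c\le\Gamma. \tag{2.3}$$

This set is a parallelogram. We claim that the union of the $G_j$ is monotone.

Take points of $G_j$ and $G_{j'}$, where $j'=j+k$ and $k\ge0$. The numbers

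$$\delta:=s'-s-\sigma_j(x'-x),\qquad \delta':=s-s'-\sigma_{j'}(x-x')$$

are nonnegative because $\sigma$ is convex. Substitution in (2.3) gives

$$(x-x')(w-w')-(s-s')(\gamma-\gamma')=c\delta+c'\delta'-\frac{2Ak}{L}(s'-s). \tag{2.4}$$

If $k=0$, this is zero. Suppose $k\ge1$, so that $s'\ge s$. On $\sigma(I_{j+l})$ the inverse of $\sigma$ has slope $-L2^{-j-1}2^{-l}$. The interval $[s,s']$ consists of the intervals with $0<l<k$ and parts of those with $l=0$ and $l=k$. The average of $2^{-l}$ over it can only decrease if we complete the last interval and discard the first. Therefore

$$x-x'\ge L2^{-j-1}\,\frac{1-2^{-k}}k\,(s'-s),$$

and so

$$\delta+\delta'=(\sigma_j-\sigma_{j'})(x-x')\ge\frac{(2^{k/2}-2^{-k/2})^2}{k}(s'-s)\ge\frac k2(s'-s).$$

The last step uses $\sinh kt\ge k\sinh t$ for $t\ge0$. As $c,c'\ge4A/L$, the quantity (2.4) is nonnegative. This proves the claim.

Apply Lemma 2 to the $4(L-1)$ vertices of the parallelograms, and call the resulting operator $R$. Since (2.4) vanishes for two points of the same parallelogram, Lemma 1 shows that the graph of $R$ contains every $G_j$.

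Now return to $d$ coordinates. Define $T$ by declaring that $(w,\eta)\in T(x,y)$ if there are $s,\gamma\in\mathbb R^d$ with

$$(\gamma,\eta)\in\partial H(s,y),\qquad (w_i,-\gamma_i)\in R(x_i,s_i)\quad(1\le i\le d). \tag{2.5}$$

The optimality conditions of the linear program for $H$ give a formulation of $\partial H$ of size $r$, with zero matrix. Combine it with $d$ copies of the formulation of $R$, each with its own auxiliary variables, by adding the affine maps and intersecting the constraint sets. Regard $s$ as auxiliary. The normal cone of an intersection of polyhedra is the sum of their normal cones, so the result is a formulation of $T$; the rows belonging to $s$ express the cancellation of $\gamma$ and $-\gamma$.

This formulation is skew and has size at most $r+4dL$. Its constraint set projects into $\Omega$, so

$$T(x,y)+\partial\psi_\Omega(x,y)\subset T(x,y). \tag{2.6}$$

For rational data, Cramer's rule supplies a value of $\Gamma$ of polynomial length, and the rest of the construction is explicit.

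It remains to show that $f$ is convex and $T=\partial f$. Consider an interior point $(x,y)$ of $\Omega$ such that no $x_i$ is a breakpoint of $\sigma$ and $H$ has a gradient $(\gamma,\eta)$ at $(s,y)=(\sigma(x),y)$. Let $e_i$ be the $i$th unit vector. Since $s_i\ge1/L$, we may use the convexity of $H$, the estimate (2.1) and the fact that $g$ is nondecreasing to obtain

$$\gamma_i\ge L\,[H(s,y)-H(s-e_i/L,y)]\ge A(2s_i-3/L).$$

If $x_i\in I_j$ then $Q_j\le2s_i+1/L$. Hence $c_i:=\gamma_i-AQ_j+8A/L$ lies in $[4A/L,\Gamma]$. By the chain rule, $\partial f/\partial x_i=c_i\sigma_j$ and $\nabla_yf=\eta$. It follows from (2.3) and (2.5) that $\nabla f(x,y)\in T(x,y)$.

The points excluded lie in finitely many hyperplanes. As $T$ is monotone, $f$ is convex on every segment of $\Omega$ not contained in one of them, and hence on $\Omega$ by continuity. Each subgradient of $f$ is a convex combination of limits of gradients plus a normal to $\Omega$ [17, Th. 25.6]. Lemma 1 and (2.6) therefore give $\partial f\subset T$. Since $\partial f$ is maximal monotone, $\partial f=T$. This completes the proof.

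## 3. A function with no small extended formulation

We now choose $g$. Throughout this section $n$ is large, all implied constants are absolute, and

$$d:=3n,\qquad A:=n^{12},\qquad L:=n^{14}.$$

The vector $s$ consists of $n$ blocks $s_i=(s_{i1},s_{i2},s_{i3})$. The variable $y$ is a symmetric $n\times n$ matrix, with coordinates $y_{ij}$ for $i\le j$. We write $\mu_i:=y_{ii}$. Let $Y$ be defined by

$$0\le\mu_i\le1,\qquad \max\{0,\mu_i+\mu_j-1\}\le y_{ij}\le\min\{\mu_i,\mu_j\}\quad(i\ne j).$$

This polytope has nonempty interior. On it, both $y_{ij}$ and $\mu_i\mu_j$ belong to $[0,\mu_i]$ and to $[\mu_j-1+\mu_i,\mu_j]$. Thus for all $i$ and $j$, equal or not,

$$|\mu_i\mu_j-y_{ij}|\le\min\{\mu_i,1-\mu_i\}. \tag{3.1}$$

Let $P(t,\mu)$ be the function which is affine in each component of $t\in[0,1]^3$ and has the following values at the vertices:

| $t$ | $000$ | $100,\ 010,\ 001$ | $011$ | $101,\ 110$ | $111$ |
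|---|---|---|---|---|---|
| $P(t,\mu)$ | $-1$ | $0$ | $1-\mu$ | $\mu$ | $2$ |

It is also affine in $\mu$. Define

$$g(s,y):=\sum_{i,j=1}^ns_{i2}s_{j2}(\mu_i\mu_j-y_{ij})+2n\sum_{i=1}^nP(s_i,\mu_i). \tag{3.2}$$

On $[0,1]^d\times Y$ we have $|g|=O(n^2)$, and $g$ is Lipschitzian in $s$ with modulus $O(n^2)$ for the maximum norm.

**LEMMA 3:** *The function $g$ is nondecreasing in $s$. The function $g+n^{-3}\|y\|^2$ satisfies the hypotheses of Theorem 2, with a rational extended formulation for $H$ that can be computed in time polynomial in $n$.*

**PROOF:** For $\mu\in[0,1]$, the increment of $P$ along each edge of the cube is at least $\min\{\mu,1-\mu\}$. Each partial derivative of $P$ with respect to $t$ is an average of such increments. By (3.1), the derivative of the first sum in (3.2) with respect to $s_{i2}$ is at least $-2n\min\{\mu_i,1-\mu_i\}$. That sum does not involve $s_{i1}$ or $s_{i3}$. Hence $g$ is nondecreasing.

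Put $Z:=\sum_is_{i2}\mu_i\in[0,n]$. For $\lambda\in[0,n]$ let

$$g_\lambda:=g-(Z-\lambda)^2=2\lambda Z-\lambda^2-\sum_{i,j}s_{i2}s_{j2}y_{ij}+2n\sum_iP(s_i,\mu_i).$$

Apart from a constant, $g_\lambda$ is a sum of $O(n^2)$ monomials. Each has coefficient $O(n)$, total degree at most four, and degree at most one in $y$.

To each monomial add $n^9$ times the square of each of its $s$-variables, and $n^{-6}$ times the square of its $y$-variable if it has one. The result is convex on the unit cube. Indeed, the $s$-block of its Hessian is $2n^9I+O(n)$, the mixed entries are $O(n)$, and the $y$-entry is $2n^{-6}$, so the Schur complement is $2n^9I+O(n^8)$.

In total we have added $O(n^{11})$ times the square of any one $s$-variable, and $O(n^{-4})$ times the square of any one $y$-variable. Consequently

$$g_\lambda+n^{-3}\|y\|^2+A\|s\|^2$$

is a sum of $O(n^2)$ polynomials, each of which is convex on the unit cube, involves at most four variables, and has second derivatives $O(A)$.

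Replace each polynomial by the maximum of its tangent planes on a grid of mesh $1/(n^2L)$ in its own variables, and call the sum $H_\lambda$. The total error is $O(A/(n^2L^2))$. On $[0,1]^d\times Y$, let $H$ be the maximum of the $H_\lambda$ over the multiples $\lambda$ of $1/L$ in $[0,n]$. The maximum of the corresponding $g_\lambda$ is within $1/L^2$ of $g$, so (2.1) holds. Introducing one variable for each maximum of tangent planes gives the required extended formulation. This proves the lemma.

Let $f_n$ be the function supplied by Theorem 2. By (2.2),

$$f_n(x,y)=g(\sigma(x),y)+O(1/n)\quad\text{uniformly on }\Omega. \tag{3.3}$$

For the lower bound we shall use matrices whose rows and columns are indexed by words $a,b\in\{1,2,3\}^n$. Call $(a,b)$ *admissible* if $a_i\ne b_i$ for all $i$, and put

$$k(a,b):=\#\{i\mid a_i=1,\ b_i=2\}.$$

The *nonnegative rank* of a matrix is the least number of nonnegative matrices of rank one whose sum it is.

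The next lemma resembles the lower bound for unique disjointness [15], and it uses the conditioning technique of [1], [14]. There is an additional difficulty: the admissible pairs of symbols form a hexagon, which contains no $2\times2$ rectangle. We therefore replace the usual four-term identity for matrices of rank one by a six-term identity.

**LEMMA 4:** *Let $S$ be a nonnegative matrix such that, for admissible $(a,b)$,*

$$2.9\le S(a,b)\le4\ \text{ if }k(a,b)=0,\qquad S(a,b)\le2.1\ \text{ if }k(a,b)=1 .$$

*Then the nonnegative rank of $S$ is at least $\frac18\exp(n/10^6)$, whatever its other entries may be.*

**PROOF:** Let $\pi$ be the uniform distribution on the five pairs

$$(1,3),\quad(2,3),\quad(2,1),\quad(3,1),\quad(3,2). \tag{3.4}$$

Consecutive pairs in this list share one coordinate, and other pairs share none. Let $\nu_0:=\pi^n$, and let $\nu_i$ be obtained from $\nu_0$ by setting $(a_i,b_i)=(1,2)$. These distributions are supported on admissible pairs, with $k=0$ and $k=1$ respectively.

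Consider a nonnegative function $F(a,b)=u(a)v(b)$ which is at most $4$ on the support of $\nu_0$, and suppose that $m:=\mathbb E_{\nu_0}F>0$. Put $t:=\log(4/m)$. We shall prove that

$$\frac1n\sum_{i=1}^n\mathbb E_{\nu_i}F\ge m\big(1-100\sqrt{t/n}\big). \tag{3.5}$$

The probability distribution $\nu:=F\nu_0/m$ has relative entropy $D(\nu\|\nu_0)\le t$. Independently of $(a,b)$, choose a uniformly random set $J\subset\{1,\dots,n\}$. Reveal $a_j$ for $j\in J$ and $b_j$ for $j\notin J$. Let $\omega_i$ consist of $J\setminus\{i\}$ and the revealed symbols in the positions other than $i$. For fixed $i$, write $\pi_\omega$ for the distribution under $\nu$ of $(a_i,b_i)$ given $\omega_i=\omega$.

Under $\nu_0$, the hidden symbols are independent once $J$ and all revealed symbols are given. Apply the chain rule for relative entropy and its superadditivity with respect to a product distribution, and then average over $J$. This gives

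$$t\ge\frac12\sum_i\mathbb E_\nu\Big[D\big(\pi_{\omega_i}(\cdot\mid a_i)\,\big\|\,\pi(\cdot\mid a_i)\big)+D\big(\pi_{\omega_i}(\cdot\mid b_i)\,\big\|\,\pi(\cdot\mid b_i)\big)\Big]. \tag{3.6}$$

Suppose that $\pi_\omega$ gives masses $p$ and $p'$ to two consecutive pairs of (3.4). Given their common coordinate, $\pi$ is uniform on these two pairs. By Pinsker's inequality, that coordinate contributes at least $(p-p')^2/2$ to the conditional expectation, given $\omega$, of the bracket in (3.6). Let $\rho(\omega)$ be the sum of the four numbers $|p-p'|$. Two applications of the Cauchy–Schwarz inequality yield

$$t\ge\frac1{16}\sum_i\mathbb E_\nu\,\rho(\omega_i)^2,\qquad \frac1n\sum_i\mathbb E_\nu\,\rho(\omega_i)\le4\sqrt{t/n}. \tag{3.7}$$

Note also that each of the five masses of $\pi_\omega$ is within $\rho(\omega)$ of $1/5$.

Fix $i$. For arbitrary symbols $\alpha$ and $\beta$, let $F_\omega(\alpha,\beta)$ be the mean of $F$ when $(a_i,b_i)=(\alpha,\beta)$ and the other positions are drawn from $\nu_0$ given $\omega_i=\omega$. Under this conditioning the remaining parts of $a$ and $b$ are independent. Hence the matrix $F_\omega$ has rank at most one, and

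$$F_\omega(1,2)\,F_\omega(2,3)\,F_\omega(3,1)=F_\omega(1,3)\,F_\omega(2,1)\,F_\omega(3,2). \tag{3.8}$$

If $\nu(\omega)>0$, then for each of the five pairs (3.4) the definition of $\nu$ gives

$$\nu_0(\omega)F_\omega(\alpha,\beta)=m\,\nu(\omega)\cdot5\pi_\omega(\alpha,\beta).$$

If also $\rho:=\rho(\omega)<1/5$, then (3.8) implies

$$\nu_0(\omega)F_\omega(1,2)\ge m\,\nu(\omega)\frac{(1-5\rho)^3}{(1+5\rho)^2}\ge m\,\nu(\omega)(1-25\rho).$$

The inequality between the outer terms is trivial for $\rho\ge1/5$. Summing over $\omega$, we obtain $\mathbb E_{\nu_i}F\ge m(1-25\,\mathbb E_\nu\rho(\omega_i))$. Together with (3.7), this proves (3.5).

Now let $S$ be a sum of $r$ nonnegative matrices of rank one. Their means under $\nu_0$ add up to at least $2.9$. The terms with mean less than $4\exp(-n/10^6)$ contribute at most $4r\exp(-n/10^6)$. For each other term, the right side of (3.5) is at least $0.9m$. Hence

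$$2.1\ge0.9\,\big(2.9-4r\exp(-n/10^6)\big),$$

and the lemma follows.

To pass from conic size to nonnegative rank, we combine the factorization argument of [20], [11] with the following theorem of Ben-Tal and Nemirovski [2]. For $0<\theta<1/2$ there is a convex polygon, containing the unit disc and contained in the concentric disc of radius $1+\theta$, which has an extended formulation with $O(\log(1/\theta))$ inequalities.

**LEMMA 5:** *Let $K$ be a convex set of conic size at most $r$, where $1\le r\le2^n$. Let $S$ be the matrix of values, at $3^n$ points of $K$, of $3^n$ affine functions which are nonnegative on $K$. If the entries of $S$ are at most $2^L$, then some matrix $S'$ with $S\le S'\le S+0.01$ entrywise has nonnegative rank $O(rL)$.*

**PROOF:** Represent $K$ as in Definition 2, and replace the cone by its smallest face containing the section. The factors of this face, other than the free variables, are copies of $\mathbb S^2_+$, rays or points, and the section meets its relative interior. Conic duality therefore gives

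$$S(a,b)=c(b)+\sum_{l=1}^r\langle U_l(a),V_l(b)\rangle,\qquad c(b)\ge0,\quad U_l(a),V_l(b)\in\mathbb S^2_+ .$$

Fix $l$ and omit it from the notation. Apply a congruence to the $U(a)$, and the dual congruence to the $V(b)$, so that $\Pi:=\sum_aU(a)$ is an orthogonal projection. Replace $V(b)$ by $\Pi V(b)\Pi$. The inner products are unchanged, and now

$$\operatorname{tr}U(a)\le2,\qquad \operatorname{tr}V(b)=\sum_a\langle U(a),V(b)\rangle\le3^n2^L .$$

Since the matrices have order two, there are points $p_a$ and $p'_b$ of the unit disc with

$$\langle U(a),V(b)\rangle=\tfrac12\operatorname{tr}U(a)\operatorname{tr}V(b)\,\big(1+\langle p_a,p'_b\rangle\big).$$

The function $1+\theta+\langle\cdot,p'_b\rangle$ is nonnegative on the polygon described above. By Farkas' lemma, the matrix $1+\theta+\langle p_a,p'_b\rangle$ has nonnegative rank $O(\log(1/\theta))$. Substitute this matrix for $1+\langle p_a,p'_b\rangle$ in each of the $r$ terms, taking $\theta:=(100\,r\,3^n2^L)^{-1}$. The resulting matrix $S'$ has the required properties.

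**PROOF OF THEOREM 1:** The bound on $|f_n|$ follows from (3.3). Assertion 1) follows from Lemma 3 and Theorem 2. For 2), we associate a point with each word $a$ and an affine minorant of $f_n$ with each word $b$.

Given $a$, let $\mu_i^a$ be $1$ if $a_i=1$ and $0$ otherwise, and put $y^a_{ij}:=\mu^a_i\mu^a_j$. Let $x^a_{i\alpha}$ be $1/2$ if $\alpha=a_i$ and $2^{-L}$ otherwise. Then $(x^a,y^a)\in\Omega$. The $i$th block of $\sigma(x^a)$ is within $1/L$ of the vertex whose only zero is in position $a_i$. At these vertices, with $y=y^a$, every term of (3.2) vanishes. By (3.3),

$$f_n(x^a,y^a)=O(1/n). \tag{3.9}$$

Given $b$, let $B:=\{i\mid b_i=2\}$, and let $s^b$ be the point whose $i$th block is the $b_i$th unit vector. For every $y\in Y$,

$$g(s^b,y)=\Big(\sum_{i\in B}\mu_i\Big)^2-\sum_{i,j\in B}y_{ij}\ \ge\ 2\sum_{i\in B}\mu_i-1-\sum_{i,j\in B}y_{ij}=:\ell_b(y).$$

These are the affine functions used in [8]. They satisfy $\ell_b(y^a)=-(1-k(a,b))^2$. We claim that on $\Omega$

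$$f_n(x,y)\ge\tilde\ell_b(x,y):=\ell_b(y)-0.01-n^3\,2^{L-n}\sum_ix_{ib_i}. \tag{3.10}$$

If some $x_{ib_i}$ exceeds $2^{n-L}$, then more than $n^3$ is subtracted, and (3.10) holds because $f_n$ and $\ell_b$ are $O(n^2)$. Otherwise $\sigma(x)\ge(1-n/L)s^b$ componentwise. Since $g$ is nondecreasing and Lipschitzian in $s$,

$$g(\sigma(x),y)\ge g(s^b,y)-O(n^3/L)\ge\ell_b(y)-O(n^3/L),$$

and (3.10) follows from (3.3).

Now suppose that $|\varphi-f_n|\le1$ on $\Omega$ and that $\varphi$ has conic size $r_0$. The set $K:=\operatorname{epi}\varphi\cap(\Omega\times\mathbb R)$ has conic size at most $r=r_0+O(n^2)$. We may assume $r\le2^n$, since otherwise the conclusion holds. The points $(x^a,y^a,f_n(x^a,y^a)+1)$ belong to $K$. By (3.10), the functions $(x,y,\tau)\mapsto\tau+1-\tilde\ell_b(x,y)$ are nonnegative on $K$. The corresponding matrix of values is

$$S(a,b)=2.01+(1-k(a,b))^2+f_n(x^a,y^a)+n^3\,2^{L-n}\sum_ix^a_{ib_i}.$$

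Its entries are at most $2^L$. If $(a,b)$ is admissible, then every $x^a_{ib_i}$ equals $2^{-L}$, and the last term is $n^42^{-n}$. For such pairs, (3.9) gives

$$S(a,b)=2.01+(1-k(a,b))^2+O(1/n).$$

The matrix $S'$ of Lemma 5 therefore satisfies the hypotheses of Lemma 4. Hence $\exp(n/10^6)=O(rL)$. Since $L=n^{14}$, we have $r_0\ge2^{\kappa n}$ for large $n$, with $\kappa=10^{-6}$. This completes the proof of Theorem 1.

## 4. Applications: gap functions and normal cones

By Theorem 1, an inclusion $0\in F(x)+\partial f_n(x)$ can be put in the form treated in [16, §4] using polynomially many additional variables and constraints. Wherever $F'$ is positive semidefinite, the Newton subproblem is then a monotone linear variational inequality of polynomial size. We show next that the customary ways of modelling a subdifferential cannot achieve this size. From now on $x$ denotes all $N$ arguments of $f_n$.

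**THEOREM 3:** *For large $n$ the following hold.*

*a. Every symmetric formulation of $\partial f_n$ has size $2^{\Omega(n)}$. There is also a differentiable, strongly convex function on $\mathbb R^N$ whose gradient has a formulation of polynomial size, while its symmetric formulations all have size $2^{\Omega(n)}$.*

*b. There is a polyhedral convex function $\Phi$, whose epigraph has an extended formulation of polynomial size, such that $\Phi(x,w)\ge\langle x,w\rangle$, with equality exactly when $w\in\partial f_n(x)$. The Fenchel function $f_n(x)+f_n^*(w)$, which satisfies the same inequality with the same cases of equality, has conic size at least $2^{\kappa n}$.*

*c. Every formulation of the normal cone operator of $\operatorname{epi}f_n$, symmetric or not, has size at least $2^{\kappa n-1}$.*

Part (c) should be compared with [16, (3.1)], where the graph of $\partial f$ is obtained from the graph of this normal cone operator by fixing one coordinate and deleting another. That operation can reduce the size of a smallest formulation exponentially.

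**PROOF:** A symmetric formulation of $\partial f_n$ consists of the optimality conditions of a program (1.2). The value of that program has the same subdifferential as $f_n$, so it differs from $f_n$ by a constant. If the size is $m$, then $f_n$ has conic size $O(N+m)$, and the first assertion of (a) follows.

For the second, put

$$\varphi(x):=\frac\varepsilon2\|x\|^2+\min_{x'}\Big\{f_n(x')+\frac1{2\varepsilon}\|x-x'\|^2\Big\}.$$

This function is differentiable and strongly convex. As $f_n$ is Lipschitzian on the bounded set $\Omega$, we have $|\varphi-f_n|\le1$ there for small $\varepsilon>0$. The preceding argument thus applies to $\varphi$. A formulation of $\nabla\varphi$ is obtained from that of $\partial f_n$ by treating $x'$ as auxiliary and adding the Hessian of the two quadratic terms to the matrix. No inequalities are added.

For (b), take the skew formulation of Theorem 1, of size $m$, and define

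$$\Phi(x,w):=\inf\{\langle q,\zeta\rangle+\psi_C^*(\nu)\mid \zeta=(x,z)\in C,\ \nu=(w,0)-M\zeta-q\}.$$

Since $M$ is skew, the objective equals $\langle x,w\rangle+\psi_C^*(\nu)-\langle\nu,\zeta\rangle$. This is at least $\langle x,w\rangle$, with equality exactly when $\nu\in\partial\psi_C(\zeta)$. Expressing the support function $\psi_C^*$ by linear programming duality makes $\Phi$ the value of a linear program with $2m$ inequalities. In particular, the infimum is attained whenever it is finite. The assertion about the Fenchel function follows from Theorem 1 on setting $w=0$.

For (c), let $T$ be any operator with a formulation of size $m$. A point $x$ belongs to $\operatorname{dom}T$ exactly when the monotone linear variational inequality in $z$, obtained by fixing $x$, has a solution. Such a problem is solvable if and only if its Kuhn–Tucker system is consistent with complementarity omitted [7, §2.4]. That system is linear in $x$, $z$ and the multipliers, and it has $2m$ inequalities. Thus $\operatorname{dom}T$ has an extended formulation with $2m$ inequalities. The operator in (c) has domain $\operatorname{epi}f_n$, so Theorem 1 gives $2m\ge2^{\kappa n}$. This completes the proof.

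The last argument also shows a limit on what asymmetry can do. The normal cone operator of the perfect matching polytope, for example, needs formulations of exponential size by Rothvoss's theorem [18].

Convex functions with the property in (b) were introduced by Fitzpatrick [9]. Juditsky and Nemirovski [12] developed a calculus of conic representations for monotone operators, in which a representation of a convex function yields one of its gradient. Theorem 3 shows that a small polyhedral representation of a subdifferential, in the sense of (b), need not yield a small polyhedral or second-order cone representation of the function.

Some ideas behind the construction have appeared in other settings. Changes of variable that make a strictly increasing function convex are used in global optimization [19]. What Theorem 2 adds is that the change can be carried out by a small monotone operator acting on each coordinate. The connection between nondecreasing functions and extended formulations was suggested by the work of Göös, Jain and Watson [10]. The closest analogue of Theorem 1 known to us is in mechanism design, where Dobzinski and Ron [6] showed that computing payments can require exponentially more communication than computing an allocation. We know of no earlier superpolynomial separation between (1.1) and (1.2).

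Theorem 1 is a statement about the power of two kinds of model, and the formulations constructed here are not intended for computation. The polynomial in assertion 1) has high degree, and the coefficients have exponential magnitude, although their binary length is polynomial. The lower bound covers linear, convex quadratic and second-order cone descriptions. We have not determined whether a similar separation holds for semidefinite descriptions with blocks of arbitrary order.
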